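# A Rate-Optimal Bandwidth Selector for Bivariate Kernel Regression on Irregular Designs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine how accurately one can estimate the bandwidth pair minimizing the exact, smoothly weighted mean integrated squared error of the bivariate convolution kernel estimator. The regression function has $s>3$ square-integrable derivatives and non-degenerate curvature. For every design satisfying mild spacing conditions the best relative rate is
$$n^{-1/2}+n^{-2(s-2)/(2s+1)}+\Gamma_n ,$$
where $\Gamma_n$ is an explicit norm of the displacement between the design points and their cells. For given $s$, a plug-in rule followed by three corrections attains this rate if the errors have bounded fourth moments. Under normal errors no selector has a better rate. In the setting of Herrmann *et al.* (1995), with four continuous derivatives, the rate $n^{-1/6}$ is improved to $n^{-5/12}$, which is best possible over their class of designs. Over that class the root-$n$ rate is attainable exactly when $s\ge6$.

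*Keywords*: BANDWIDTH SELECTION; DOUBLE SMOOTHING; IRREGULAR DESIGN; KERNEL ESTIMATOR; MINIMAX RATE

## 1. INTRODUCTION

A bandwidth selector is commonly judged by its relative distance from the minimizer of the mean integrated squared error (MISE). For the bivariate convolution estimator, Herrmann *et al.* (1995) developed an iterative plug-in selector from the univariate rule of Gasser *et al.* (1991). With four continuous derivatives, their analysis gives a random error $O_p(n^{-1/2})$ and a systematic error $O(n^{-1/6})$, so the overall rate is $n^{-1/6}$.

Faster rates are known in related problems. In univariate regression, Chiu (1991) and Härdle *et al.* (1992) constructed root-$n$ selectors for sufficiently smooth curves. Yang and Tschernig (1999) extended the plug-in rule of Ruppert *et al.* (1995) to multivariate local linear regression, and Wu and Tsai (2004) obtained the root-$n$ rate for smooth multivariate densities. For univariate densities, Hall and Marron (1991) proved lower bounds which reflect the difficulty of estimating a quadratic functional (Bickel and Ritov, 1988). In two dimensions this work suggests the rate $n^{-4/9}$ for four derivatives, and the root-$n$ rate from $9/2$ derivatives on.

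We show that this suggestion fails for the designs of Herrmann *et al.* (1995). The convolution estimator spreads each response over a cell. In the plane the resulting bias can move the optimal bandwidths by a relative amount $n^{-1/6}$, so a better estimate of the asymptotic bandwidth formula does not help. The shift itself must be estimated, and this can be harder than estimating the curvature.

Our main result gives the optimal rate separately for each design, with one selector attaining it for all of them. It requires $s>3$ derivatives and non-degenerate curvature, and the lower bound is for normal errors. The design conditions are weaker than those of Herrmann *et al.* (1995) and admit independent random points. To our knowledge neither the design term in the rate nor a selector attaining it has been given before.

Section 2 sets out the model. Section 3 contains the selector and the two theorems, and Section 4 evaluates the rate for particular designs. Proofs are in the appendices.

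## 2. KERNEL REGRESSION WITH IRREGULAR DESIGN

Let $Y_i=r(x_i)+\epsilon_i$, $i=1,\dots,n$, where the $x_i$ lie in a compact set $A\subset\mathbf R^2$. Given a measurable partition $A_1,\dots,A_n$ of $A$, the estimator is
$$\hat r(x;b)=\sum_iY_i\int_{A_i}K_b(x-y)\,dy,\qquad K_b(z)=\prod_{j=1}^2b_j^{-1}K(z_j/b_j).$$
The kernel $K$ is Lipschitz on $\mathbf R$ and supported in $[-1,1]$, with $\int K=1$, $\int tK(t)\,dt=0$ and $k_2=\int t^2K(t)\,dt\ne0$. Put $k_0=\int K^2$.

The weight $\omega$ is a twice continuously differentiable probability density whose support $B$ lies in the interior of $A$. We write $\|g\|_\omega^2=\int\omega g^2$ and $\mathrm{MISE}(b)=E\|\hat r(\cdot;b)-r\|_\omega^2$. The norm of the Sobolev space $H^k(\mathbf R^2)$ is given by $\|g\|_k^2=\int\langle\xi\rangle^{2k}|\mathcal Fg|^2$, where $\mathcal F$ is the unitary Fourier transform and $\langle\xi\rangle^2=1+|\xi|^2$. In particular $\|\cdot\|_0$ is the $L^2$-norm.

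Set $T(y)=x_i$ for $y\in A_i$ and $T(y)=y$ outside $A$. The *displacement* is $\delta(y)=T(y)-y$, and $\Delta_n=\sup|\delta|$. For fixed $s>3$ and $R>1$ we assume the following.

(A1) $\Delta_n\le Rn^{-10/21}$ and $n\sum_i|A_i|^2\le R$, where $|A_i|$ is the area of $A_i$.

(A2) Each half-open axis-parallel square of side $n^{-1/4}$ within $A$ contains between $n^{1/2}/R$ and $Rn^{1/2}$ design points.

(A3) The errors are independent, with mean 0, common variance $\sigma^2\ge1/R$ and $E\epsilon_i^4\le R$.

(A4) $r$ belongs to the class $\mathcal R_s$ defined by
$$\|r\|_s<R,\qquad\min_{0\le t\le1}\|t\,\partial_1^2r+(1-t)\,\partial_2^2r\|_\omega>1/R .$$

We call a design *regular* if it meets the conditions of Herrmann *et al.* (1995): $x_i\in A_i$, the cells have diameters $O(n^{-1/2})$, and $n|A_i|p(x_i)\to1$ uniformly for a positive continuous density $p$. Comparing areas shows that regular designs satisfy (A1) and (A2). Only the values of $r$ on a compact subset of the interior of $A$ will matter, so $s=4$ covers functions with four continuous derivatives on $A$.

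The target $b_{\rm MISE}$ is the minimizer of the MISE over $(0,b_0]^2$, where $b_0$ is a sufficiently small constant (Appendix B). Put $h=n^{-1/6}$ and $b=hc$. Then, exactly,
$$m(c):=h^{-4}\mathrm{MISE}(hc)=G_c(r,r)+\sigma^2v(c),$$
where
$$G_c(f,g)=h^{-4}\int\omega\,\{K_{hc}*(f\circ T)-f\}\{K_{hc}*(g\circ T)-g\},\qquad v(c)=h^{-4}\sum_i\|K_{hc}*1_{A_i}\|_\omega^2 .$$
The usual approximation to $m$ is
$$m_0(c)=\tfrac14k_2^2(c_1^4I_{11}+2c_1^2c_2^2I_{12}+c_2^4I_{22})+\frac{\sigma^2k_0^2J_n}{c_1c_2},$$
with $I_{jk}=\int\omega\,\partial_j^2r\,\partial_k^2r$ and $J_n=n\sum|A_i|^2\omega(x_i)$. Its minimizer $c^0$ is
$$c^0_1=\left\{\frac{\sigma^2k_0^2J_nI_{22}^{3/4}}{k_2^2I_{11}^{3/4}(I_{11}^{1/2}I_{22}^{1/2}+I_{12})}\right\}^{1/6},\qquad c^0_2=(I_{11}/I_{22})^{1/4}c^0_1. \tag{2.1}$$
The minimum in (A4) is positive precisely when this formula gives finite positive bandwidths.

## 3. ITERATIVELY CORRECTED PLUG-IN SELECTION

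We first construct pilot estimates which do not use the partition. Fix a smooth function $\chi$ which equals 1 near $B$ and has compact support in the interior of $A$. Tile the plane with half-open square blocks of side $3n^{-1/4}$, and fit a plane by least squares on every block meeting the support of $\chi$. Let $\hat\sigma^2$ be the pooled residual mean square, and write $\chi$ times the fitted surface as $Z=\sum_iY_i\phi_i$.

Let $P_\nu$ be the Fourier projection on $\{|\xi|\le\nu\}$ and put $\tilde r_\nu=P_\nu Z$. We use two cut-offs,
$$\mu=n^{1/(2s+1)},\qquad\lambda=n^{1/(2s)},$$
and estimate the exact criterion by
$$\hat m(c)=G_c(\tilde r_\mu,\,2\tilde r_\lambda-\tilde r_\mu)+\hat\sigma^2\{v(c)-v_1(c)\},\qquad v_1(c)=\sum_iG_c\{P_\mu\phi_i,(2P_\lambda-P_\mu)\phi_i\}. \tag{3.1}$$
Inserting a pilot in the exact bias is the double smoothing of Härdle *et al.* (1992). Frequency cut-offs were used by Chiu (1991), and the bias correction is of the type in Bickel and Ritov (1988). Here the lower cut-off controls the quadratic part of the error, while the higher one is needed for the effect of the displacement.

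The selector is computed as follows.

(a) Replace $r$ by $\tilde r_\mu$ and $\sigma^2$ by $\hat\sigma^2$ in $m_0$. Let $\hat c^{(0)}$ be the resulting value of (2.1), and let $\hat H$ be the Hessian of this estimated $m_0$ at $\hat c^{(0)}$.

(b) For $k=1,2,3$ put $\hat c^{(k)}=\hat c^{(k-1)}-\hat H^{-1}\nabla\hat m(\hat c^{(k-1)})$.

(c) Return $\hat b=h\hat c^{(3)}$.

If a step is undefined or leaves the positive quadrant, return $(h,h)$.

The design enters the rate through
$$\Gamma_n^2=n^{2/3}\int\frac{\langle\xi\rangle^4}{n+\langle\xi\rangle^{2s}}\,|\mathcal F(\omega\delta)(\xi)|^2\,d\xi , \tag{3.2}$$
which can be computed without the responses. Define
$$\rho_n^0=n^{-1/2}+n^{-2(s-2)/(2s+1)},\qquad\rho_n=\rho_n^0+\Gamma_n,\qquad\mathrm{err}(b)=\max_j|b_j/b_{{\rm MISE},j}-1| .$$

**Theorem 1.** *There is a constant $C$ such that, for all large $n$ and all $t>0$,*
$$P\{\mathrm{err}(\hat b)>t\rho_n\}\le Ct^{-2}+Cn^{-1/56},$$
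*uniformly over the designs, errors and regression functions satisfying (A1)–(A4).*

**Theorem 2.** *Assume (A1)–(A3), with normal errors of known variance. Let $\mathcal U$ be any non-empty $H^s$-open subset of $\mathcal R_s$. There is an $a>0$, not depending on the design, such that for all large $n$ every selector $\tilde b$ satisfies*
$$\sup_{r\in\mathcal U}P_r\{\mathrm{err}(\tilde b)\ge a\rho_n\}\ge1/10 .$$

Thus $\rho_n$ is the minimax rate for each design and on every neighbourhood in $\mathcal R_s$.

Knowledge of $s$ can be dispensed with at the cost of a logarithm, by the method of Lepski (1990). Fix $3<s_0<\bar s$. Let $\hat b_{[j]}$ be the selector for $s_j=s_0+j/\log n$, where $j=0,1,\dots$ and $s_j\le\bar s$. Take the largest $j$ such that
$$|\hat b_{[j]}-\hat b_{[i]}|\le2h\rho_n(s_i)\log n\quad\text{for all }i\le j .$$

**Corollary.** *Under (A1)–(A4) with any $s\in[s_0,\bar s]$, this choice has relative error $O_p\{\rho_n(s)\log n\}$.*

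## 4. EXAMPLES

The following statements are proved in Appendix E. The first four concern regular designs. In (c) and (d), $A$ is the unit square, divided into $n$ equal square cells with centres $z_i$.

(a) *General regular design.* We have $\Gamma_n=O(n^{-2/3+1/s})$. With four derivatives, therefore, $\mathrm{err}(\hat b)=O_p(n^{-5/12})$.

(b) *Centred design.* If, in addition, the design points are within $O(n^{-2/3})$ of the centroids of their cells, then $\Gamma_n=O(\rho_n^0)$.

(c) *Perturbed grid.* If $x_i=z_i+\frac14n^{-1/2}(\cos\lambda z_{i1},0)$, then $\Gamma_n\asymp n^{-2/3+1/s}$. For $s=4$, Theorem 2 remains true for this design when $\mathcal U$ is a neighbourhood within $\mathcal R_4$ for the $C^4$-norm. Hence the exponent $5/12$ cannot be improved under the assumptions of Herrmann *et al.* (1995), even for rectangular designs.

(d) *Shifted grid.* If $x_i=z_i+\frac14n^{-1/2}(1,0)$, there are two smooth functions with the same value of (2.1) whose MISE bandwidths differ by a relative amount at least $an^{-1/6}$, $a>0$. A rule which estimates (2.1) perfectly therefore still errs by this order.

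Now let the $x_i$ be independent, with a positive Lipschitz density $p$ on the unit square, and let the MISE be conditional on them. Such points leave empty discs with radius of order $(\log n/n)^{1/2}$, so no partition has $\Delta_n=O_p(n^{-1/2})$. In both cases below, (A1) and (A2) hold with probability arbitrarily close to 1 for large $R$ and $n$.

(e) *Cells of equal mass.* Consider partitions with $\int_{A_i}p=1/n$ and $\Delta_n\le n^{-1/2}\log n$. With probability tending to 1 they exist, and all of them satisfy
$$an^{-2/3+1/s}\le\Gamma_n\le Cn^{-2/3+1/s}\log n .$$
The difficulty in (c) thus arises for a typical random sample.

(f) *Voronoi cells.* If $A_i$ is the set of points nearest to $x_i$, then $\Gamma_n=O_p(n^{-2/3}\log n)$.

TABLE 1. *Optimal relative rates*

| Design | General $s>3$ | $s=4$ | Root-$n$ rate |
|---|---|---|---|
| Centred, or random with Voronoi cells | $\rho_n^0$ | $n^{-4/9}$ | exactly for $s\ge9/2$ |
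| Regular, worst case | $\rho_n^0+n^{-2/3+1/s}$ | $n^{-5/12}$ | exactly for $s\ge6$ |
| Random with equal masses (up to a factor $\log n$) | $\rho_n^0+n^{-2/3+1/s}$ | $n^{-5/12}$ | for $s>6$, not for $s<6$ |

In the last two rows the design term dominates when $2+\sqrt{10}/2<s<6$. These results are asymptotic, and we make no claim about small samples. Surfaces for which (2.1) degenerates, such as those constant in one coordinate, are not covered.

## APPENDIX A

Here we collect notation and the properties of the pilots. Throughout, $n$ is large, and $C$ and $a$ are positive constants which may change from line to line. In Appendices A–C they depend only on $s,R,K,\omega,\chi$ and $A$, and can be chosen uniformly for $s\in[s_0,\bar s]$.

Put $\tau=\Delta_n/h^2\le Rn^{-1/7}$. We have $\mu\le\lambda\le1/h$ and $\rho_n^0=n^{-1/2}+\mu^{4-2s}$, with $\mu^{4-2s}=\mu^5/n$. Since $(\lambda/\mu)^2\le n^{1/21}$, also $\tau\lambda^2\le C\mu^2$. Further,
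$$n^{-1/2}\mu^{(4-s)_+}+\lambda^4/n+\tau^2\lambda n^{-1/2}+\tau h\lambda^2n^{-1/2}+\tau h^{s-2}\le C\rho_n^0. \tag{A.1}$$
For the first three terms use $n^{-1/2}\le\mu^{-s}$, $\lambda^4/n=\lambda^{4-2s}$ and $\tau^2\lambda\le C$. The fourth is $O(n^{-1/2})$ if $s\ge4$. If $s<4$ it is $O(n^{-10/21})$, while $\rho_n^0\ge n^{-4/9}$. For the fifth put $t=s-2$ and note that $1/7+t/6>2t/(2t+5)$, because $14t^2-37t+30>0$.

Let $u=h^{-2}\omega\delta$ and $w(\xi)=\langle\xi\rangle^2(n+\langle\xi\rangle^{2s})^{-1/2}$, so that $\Gamma_n=\|w\mathcal Fu\|_0$. Then $\sup w\le\lambda^2n^{-1/2}$ and $\int w^2\le C$. As $\|u\|_0\le C\tau$,
$$\Gamma_n\le C\tau\lambda^2n^{-1/2},\qquad\rho_n\le Cn^{-2/7}. \tag{A.2}$$
By (A.1), for fixed $a$ the regions $|\xi|\le1$ and $|\xi|\ge a/h$ contribute only $O(\rho_n^0)$ to $\Gamma_n$.

We shall use the norms
$$\|g\|_*^2=n\|g\|_0^2+\|g\|_s^2,\qquad[g]^2=n\|g\|_{-2}^2+\|g\|_{s-2}^2 .$$
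Interpolation and the Cauchy–Schwarz inequality give, for vector fields $\Phi$,
$$\|g\|_k\le\lambda^kn^{-1/2}\|g\|_*\quad(0\le k\le s),\qquad|\langle u,\Phi\rangle|\le\Gamma_n[\Phi]. \tag{A.3}$$

Divide a block into nine equal squares. The modulus of an affine function is at least a third of its maximum over the block throughout one of the corner squares. By (A2), its sum of squares over the design points in the block is therefore at least $an$ times its squared integral there. Since least squares fitting is an orthogonal projection, $\|\sum y_i\phi_i\|_0^2\le Cn^{-1}\sum y_i^2$. By duality,
$$\sum_i|\langle\phi_i,g\rangle|^2\le Cn^{-1}\int_A|g|^2,\qquad\sum_i\|P_\nu\phi_i\|_k^2\le Cn^{-1}\nu^{2k+2}\quad(k\ge0,\ \nu\ge1). \tag{A.4}$$
The second inequality follows by applying the first to $g(y)=e^{i\xi\cdot y}$ and integrating over $|\xi|\le\nu$.

As $H^s$ embeds in $C^2$, the function $r$ is within $Cn^{-1/2}$ of an affine function on each block. Hence $\|EZ-\chi r\|_0\le Cn^{-1/2}$, and the residuals of the vector $(r(x_i))$ have bounded sum of squares. The residual projection has rank of order $n$. Condition (A3) gives
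$$\mathrm{var}\Big(\sum a_{ij}\epsilon_i\epsilon_j\Big)\le C\sum a_{ij}^2, \tag{A.5}$$
and it follows that $E(\hat\sigma^2-\sigma^2)^2\le C/n$.

For $\nu\in\{\mu,\lambda\}$ write $r_\nu=E\tilde r_\nu$, $d_\nu=r_\nu-\chi r$ and $\zeta_\nu=\sum\epsilon_iP_\nu\phi_i$. Since $n^{-1/2}\le\nu^{-s}$,
$$\|d_\nu\|_k\le C\nu^{k-s}\quad(0\le k\le s),\qquad\|d_\lambda\|_*\le C,\qquad\|r_\mu\|_4\le C\mu^{(4-s)_+}. \tag{A.6}$$

## APPENDIX B

We next analyse the exact criterion. Let $c$ range over a fixed square $\mathcal C=[1/C_0,C_0]^2$. A superscript $(\alpha)$ denotes a derivative with respect to $c$, where always $\alpha\le(2,1)$ or $\alpha\le(1,2)$ coordinatewise. Suppressing $c$, define
$$Sg=K_{hc}*g,\qquad L=h^{-2}(S-I),\qquad L^0=\tfrac12k_2(c_1^2\partial_1^2+c_2^2\partial_2^2),\qquad N=S^*L,$$
where $S^*$ is the adjoint of $S$. Put $Q(f,g)=\langle\omega Lf,Lg\rangle$.

The function $\varphi(t)=\int K(x)e^{-itx}dx$ equals $1-k_2t^2/2+O(|t|^3)$. As $K$ is Lipschitz, $\varphi$ and each of its derivatives are $O\{(1+|t|)^{-1}\}$. So the Fourier multiplier of $S^{(\beta)}$ is bounded for $\beta\le(1,1)$, and is $O(1+h|\xi|)$ for the other indices considered. Let $l$ and $l_0$ be the multipliers of $L$ and $L^0$. Taylor's formula for $h|\xi|\le1$ and these bounds for $h|\xi|>1$ yield
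$$|l^{(\alpha)}|\le C|\xi|^2,\qquad|l^{(\alpha)}-l_0^{(\alpha)}|\le Ch|\xi|^3,\qquad h|\xi||l^{(\gamma)}|\le C|\xi|^2\quad\text{for }\gamma\le(1,1). \tag{B.1}$$
By Leibniz's rule the multiplier of $N^{(\alpha)}$ is also $O(|\xi|^2)$.

**Lemma 1.** *For $f,g\in H^2$,*
$$G^{(\alpha)}(f,g)=Q^{(\alpha)}(f,g)+\langle u,\ \nabla f\,N^{(\alpha)}g+\nabla g\,N^{(\alpha)}f\rangle+\mathcal E, \tag{B.2}$$
*where $|\mathcal E|\le C\|f\|_2(\tau h\|g\|_2+\tau^2\|g\|_1)\le C\rho_n^0\|f\|_2\|g\|_*$. Moreover:*

(a) $|(G-Q)^{(\alpha)}(f,g)|\le C\tau\|f\|_2\|g\|_2$ *and* $|G^{(\alpha)}(f,g)|\le C\|f\|_2\|g\|_2$;

(b) $|G^{(\alpha)}(f,g)|\le C(n^{-1/2}\|f\|_4+\rho_n\|f\|_s)\|g\|_*$;

(c) $|G^{(\alpha)}(P_\mu f,P_\lambda g)|\le C\mu^2\|P_\mu f\|_2\|g\|_0$.

*Proof.* Put $Df=f\circ T-f$. Tile the plane with squares of side $\Delta_n$, and let $V$ be one of them enlarged threefold about its centre. By the scaled Sobolev and Poincaré inequalities there is an affine $q$ with
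$$\sup_V|f-q|+\|\nabla(f-q)\|_{L^2(V)}\le C\Delta_n\|\nabla^2f\|_{L^2(V)} .$$
Since $Dq=\delta\cdot\nabla q$, summation over the squares gives
$$\|Df-\delta\cdot\nabla f\|_0\le C\Delta_n^2\|f\|_2,\qquad\|Df\|_0\le C(\Delta_n\|f\|_1+\Delta_n^2\|f\|_2). \tag{B.3}$$
From the definitions,
$$(G-Q)(f,g)=h^{-2}\langle\omega SDf,Lg\rangle+h^{-2}\langle\omega SDg,Lf\rangle+h^{-4}\langle\omega SDf,SDg\rangle. \tag{B.4}$$

We claim that, for $\beta+\gamma=\alpha$ and $e,e'\in L^2$,
$$|\langle\omega S^{(\beta)}e,S^{(\gamma)}e'\rangle|\le C\|e\|_0\|e'\|_0,\qquad|\langle[\omega,S^{(\beta)}]e,L^{(\gamma)}g\rangle|\le Ch\|e\|_0\|g\|_2, \tag{B.5}$$
where $[\omega,M]=\omega M-M\omega$. It suffices to treat smooth functions. The bounds are uniform in $c$, so approximation then also gives the existence and continuity of the derivatives of (B.4).

Call $M$ *local* if it is convolution with a function of $L^1$-norm at most $C$ supported in $\{|z|\le Ch\}$. On $L^2$ we then have $\|M\|\le C$ and $\|[\omega,M]\|\le Ch$. In one variable,
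$$\partial_c^k\{c^{-1}K(x/c)\}=(-1)^kc^{-k-1}(t^kK)^{(k)}(x/c).$$
Hence $S^{(\beta)}$ is local for $\beta\le(1,1)$. This proves the second bound for such $\beta$, and the first when also $\gamma\le(1,1)$.

If $\beta_j=2$, then $S^{(\beta)}=h\partial_jM$ with $M$ local. In this case $\gamma_j=0$ and $\gamma\le(1,1)$, so $h\partial_jS^{(\gamma)}$ is local. Integration by parts gives the first bound, and the case $\gamma_j=2$ is symmetric. For the second bound write
$$[\omega,h\partial_jM]=h\partial_j[\omega,M]-h(\partial_j\omega)M,$$
integrate by parts and use the last inequality of (B.1). This proves (B.5).

By (B.5), the derivative of the first term of (B.4) is
$$h^{-2}\langle\omega Df,N^{(\alpha)}g\rangle+O(\tau h\|f\|_2\|g\|_2).$$
By (B.3), replacing $Df$ with $\delta\cdot\nabla f$ costs at most $C\tau\Delta_n\|f\|_2\|g\|_2$. The second term is treated in the same way. The derivative of the third is at most $C\tau^2\|f\|_2(\|g\|_1+\Delta_n\|g\|_2)$ in modulus. This proves (B.2) with the first bound on $\mathcal E$. The second bound follows from (A.1) and (A.3), and part (a) follows because $|u|\le C\tau$.

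Multiplication by $\omega$ is bounded on $H^2$. Pairing $H^2$ with $H^{-2}$ therefore gives $|Q^{(\alpha)}(f,g)|\le C\|f\|_4\|g\|_0$. Together with (a) and $\tau\lambda^2\le C\mu^2$, this proves (c).

For (b), recall that $H^t(\mathbf R^2)$ is an algebra of bounded functions when $t>1$. By interpolation and duality, $\|f_1f_2\|_k\le C\|f_1\|_t\|f_2\|_k$ for $|k|\le t$. Taking $t=s-1$ and $k=-2,\ s-2$ gives
$$[\nabla f\,N^{(\alpha)}g]\le C\|f\|_s\|g\|_* .$$
Taking $t=s-2$ and $k=-1,\ s-2$ gives the same bound for $[\nabla g\,N^{(\alpha)}f]$. Now apply (A.3) in (B.2). ∎

**Lemma 2.** *The function $m-m_0$ and its derivatives up to order two are $O(n^{-1/7})$, uniformly on $\mathcal C$. The Hessian of $m_0$ at $c^0$ is uniformly positive definite. For sufficiently small fixed $b_0$, the MISE has a unique minimizer $b_{\rm MISE}=hc^*$, and $|c^*-c^0|\le Cn^{-1/7}$.*

*Proof.* For the squared bias the first assertion follows from (B.1) and Lemma 1(a). For the variance put
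$$\Psi_y(b,t)=\int\omega(y+bx)K_{(1,1)}(x)K_{(1,1)}(x+t)\,dx,$$
with products and quotients of vectors taken coordinatewise. Then
$$v(c)=\frac n{c_1c_2}\sum_i\int_{A_i}\int_{A_i}\Psi_y\{hc,(y-z)/(hc)\}\,dy\,dz .$$
The function $\Psi_y$ has bounded continuous derivatives up to order two. For a second derivative in $t$, this is seen by moving one derivative to the other factors. Both arguments of $\Psi_y$ are $O(h)$, as are their derivatives in $c$. The integrand is thus $k_0^2\omega(x_i)+O(h)$ in $C^2(\mathcal C)$, and (A1) completes the first assertion.

We have $R\sup\omega\ge J_n\ge\{\sum|A_i|\omega(x_i)^{1/2}\}^2\ge a$. So the coefficients of $m_0$ range over a compact set on which (2.1) is smooth. In the variables $t_j=c_j^2$, the function $m_0$ is a non-negative quadratic form plus a positive multiple of $(t_1t_2)^{-1/2}$, and the latter has a positive definite Hessian. This proves the second assertion.

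Take $b_0$ so small that $B+[-b_0,b_0]^2$ lies in the interior of $A$. By (A4), the expansion of $\varphi$ and (B.3),
$$\|E\hat r(\cdot;b)-r\|_\omega\ge a|b|^2-C|b|^3-C\Delta_n .$$
Reduce $b_0$ so that the second term is at most half the first.

For $x\in B$ the weights of $\hat r(x;b)$ sum to 1. Their squares therefore sum to at least $1/n(x)$, where $n(x)$ counts the non-zero weights. Since $\int\omega(x)n(x)\,dx\le Cn(b_1+\Delta_n)(b_2+\Delta_n)$, Jensen's inequality shows that the integrated variance is at least $a/\{n(b_1+\Delta_n)(b_2+\Delta_n)\}$.

As $\Delta_n=o(h^2)$, the inequality $\mathrm{MISE}(b)\le\mathrm{MISE}(h,h)\le Ch^4$ now forces $b_1\asymp b_2\asymp h$. Fix $C_0$ so that $c^0$ and all such $b/h$ lie in $[2/C_0,C_0/2]^2$. By the first assertion every minimizer of $m$ is within $o(1)$ of $c^0$, uniformly. Near $c^0$ the function $m$ is uniformly strongly convex, and $|\nabla m(c^0)|\le Cn^{-1/7}$. The last assertion follows. ∎

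## APPENDIX C

*Proof of Theorem 1.* For $c\in\mathcal C$, the form $G_c$ involves only values within $Ch$ of $B$, so $G(r,r)=G(\chi r,\chi r)$. Expanding (3.1) gives
$$\hat m-m=U+(\hat\sigma^2-\sigma^2)(v-v_1),$$
where
$$U=\{2G(r_\mu,d_\lambda)-G(d_\mu,d_\mu)\}+2G(r_\mu,\zeta_\lambda)+2G(\zeta_\mu,d_\lambda-d_\mu)+\{G(\zeta_\mu,2\zeta_\lambda-\zeta_\mu)-\sigma^2v_1\}.$$
We bound the derivative of order $\alpha$ of each of these four terms.

By Lemma 1(b), (A.1) and (A.6),
$$|G^{(\alpha)}(r_\mu,g)|\le C\rho_n\|g\|_* .$$
Also $|G^{(\alpha)}(d_\mu,d_\mu)|\le C\mu^{4-2s}$. The first term is therefore $O(\rho_n)$. Since $\|P_\lambda g\|_*\le Cn^{1/2}\|g\|_0$, (A.4) shows that the second has mean square $O(\rho_n^2)$.

By Lemma 1(a), the functional $g\mapsto G^{(\alpha)}(P_\mu g,d_\lambda-d_\mu)$ has norm at most $C\mu^{4-s}$ on $L^2$. The third term thus has mean square at most $Cn^{-1}\mu^{8-2s}\le C\rho_n^2$.

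The fourth is a centred quadratic form in the errors, with coefficients $a_{ij}=G^{(\alpha)}\{P_\mu\phi_i,(2P_\lambda-P_\mu)\phi_j\}$. Lemma 1(c) and (A.4) give
$$\sum_{i,j}a_{ij}^2\le Cn^{-1}\mu^4\sum_i\|P_\mu\phi_i\|_2^2\le Cn^{-2}\mu^{10},\qquad|v_1^{(\alpha)}|=\Big|\sum_ia_{ii}\Big|\le Cn^{-1}\mu^5\lambda\le C .$$
By (A.5) we conclude that $E|U^{(\alpha)}(c)|^2\le C\rho_n^2$ throughout $\mathcal C$.

The fundamental theorem of calculus, used in each coordinate, gives
$$\sup_{\mathcal C}|W|^2\le C\sum_{\beta\le(1,1)}\int_{\mathcal C}|W^{(\beta)}|^2 .$$
Apply this to the components of $\nabla U$. As $\nabla(v-v_1)$ is bounded, we obtain
$$E\Lambda^2\le C\rho_n^2,\qquad\Lambda=\sup_{\mathcal C}|\nabla\hat m-\nabla m|. \tag{C.1}$$

For the estimates used in step (a), (A.4) and (A.6) give
$$E|\hat I_{jk}-I_{jk}|\le C(\mu^{2-s}+n^{-1/2}\mu^2+n^{-1}\mu^6)\le Cn^{-1/7}.$$
Hence, by Markov's inequality and (A.2), outside an event of probability $Cn^{-1/56}$ the quantities $|\hat I_{jk}-I_{jk}|$, $|\hat\sigma^2-\sigma^2|$ and $\Lambda$ are all at most $n^{-1/8}$. Lemma 2 then gives $|\hat c^{(0)}-c^*|\le Cn^{-1/8}$. It also gives $\hat H-\nabla^2m(c)=O(n^{-1/8})$ whenever $c-c^*=O(n^{-1/8})$, and $\hat H^{-1}$ is bounded. Since $\nabla m(c^*)=0$, we find successively for $k=1,2,3$ that
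$$|\hat c^{(k)}-c^*|\le Cn^{-1/8}|\hat c^{(k-1)}-c^*|+C\Lambda .$$
Thus $|\hat c^{(3)}-c^*|\le C(n^{-1/2}+\Lambda)$, and (C.1) finishes the proof. ∎

*Proof of the corollary.* Let $j$ be the largest index with $s_j\le s$. The classes $\mathcal R_s$ and the rates $\rho_n(s)$ decrease as $s$ grows. By Theorem 1 and a union bound over $O(\log n)$ indices, with probability tending to 1,
$$|\hat b_{[i]}-b_{\rm MISE}|\le h\rho_n(s_i)\log n\quad\text{for all }i\le j .$$
The selected index is then at least $j$, and the selected pair is within $3h\rho_n(s_j)\log n$ of $b_{\rm MISE}$. Changing $s$ by at most $1/\log n$ changes $\rho_n^0$, and $w$ on $\{|\xi|\le1/h\}$, by bounded factors. The remaining frequencies contribute $O(\rho_n^0)$, so $\rho_n(s_j)\le C\rho_n(s)$. ∎

## APPENDIX D

We prove Theorem 2, with constants that may now depend on $\mathcal U$. Step 2 uses the random-sign construction of Bickel and Ritov (1988). Step 3 uses the two-point argument for linear functionals (Donoho and Liu, 1991).

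A dot denotes the derivative $c_1\partial/\partial c_1+c_2\partial/\partial c_2$. Let $r$ and $r+g$ lie in $\mathcal R_s$. Their criteria have the same variance part, vanishing gradients at their own minimizers and bounded Hessians. Hence
$$|c^*(r+g)-c^*(r)|\ge a\,|2\dot G(r,g)+\dot G(g,g)|,\qquad\text{with }\dot G\text{ evaluated at }c^*(r). \tag{D.1}$$

Suppose that $r\in\mathcal U$, and that a prior on $\mathcal U$ is supported where $|c^*-c^*(r)|\ge\eta$. Suppose also that the likelihood ratio $\mathcal L$ of the mixture to $P_r$ has $E_r\mathcal L^2\le8$. If the event $\{|\tilde b/h-c^*(r)|\ge\eta/2\}$ has $P_r$-probability below $1/10$, its mixture probability is below $0.8^{1/2}<0.9$ by the Cauchy–Schwarz inequality. So for some function in $\mathcal U$ we have $\mathrm{err}(\tilde b)\ge a\eta$ with probability at least $1/10$.

It remains to construct such priors for the three terms of $\rho_n$. Choose a smooth compactly supported $r_0\in\mathcal U$. Below, $\varepsilon>0$ is a sufficiently small constant, so that all functions used lie in $\mathcal U$.

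*Step 1: the term $n^{-1/2}$.* Take $r=r_0$ and $g=\varepsilon n^{-1/2}r_0$. Then $E_r\mathcal L^2=\exp\{\sum g(x_i)^2/\sigma^2\}\le8$. Also $\dot G(r_0,r_0)=4\|L^0r_0\|_\omega^2+o(1)\ge a$. So (D.1) gives $\eta=a\varepsilon n^{-1/2}$.

*Step 2: the term $\mu^{4-2s}$.* Fix a closed square $B'$ on which $\omega>0$, and a non-zero smooth $\psi$ with compact support in $(0,1)^2$. Let $k$ range over the integer pairs with $\mu^{-1}(k+[0,1]^2)\subset B'$, whose number is of order $\mu^2$. For independent uniform signs $\theta_k$ put
$$g_\theta(y)=\varepsilon\mu^{-s}\sum_k\theta_k\psi(\mu y-k).$$
Then $\|g_\theta\|_t\le C\varepsilon\mu^{t-s}$ for $0\le t\le s$, by disjointness of the supports for integer orders and by interpolation otherwise. By (A2),
$$\gamma_k:=\sigma^{-2}\varepsilon^2\mu^{-2s}\sum_i\psi(\mu x_i-k)^2\le C\varepsilon^2/\mu .$$
The mixture over $r_0+g_\theta$ therefore has $E_{r_0}\mathcal L^2=\prod_k\cosh\gamma_k\le\exp(C\varepsilon^4)\le2$. By (B.1) and Lemma 1(a),
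$$\dot G(g_\theta,g_\theta)=4\|L^0g_\theta\|_\omega^2+O\{(h\mu+\tau)\varepsilon^2\mu^{4-2s}\}\ge a\varepsilon^2\mu^{4-2s}.$$
Condition the prior on $\dot G(r_0,g_\theta)\ge0$ at $c^*(r_0)$. By symmetry this event has probability at least $1/2$, so the likelihood ratio is at most doubled and its second moment is at most 8. Now (D.1) gives $\eta=a\varepsilon^2\mu^{4-2s}$.

*Step 3: the term $\Gamma_n$.* Let $C_1$ be a large constant. If $\Gamma_n\le C_1\rho_n^0$, Steps 1 and 2 suffice, so assume the contrary. Evaluate the operators at $c^0=c^0(r_0)$. We first find $j\in\{1,2\}$ and $g$, supported in the support of $\chi$, with
$$\|g\|_*\le1,\qquad|\langle u_j,\dot Ng\rangle|\ge a\Gamma_n. \tag{D.2}$$

The multiplier $\vartheta$ of $\dot N$ is $2l_0+O(h|\xi|^3)$ for $h|\xi|\le1$. Thus $|\vartheta|\ge a\langle\xi\rangle^2$ on $\Omega=\{1\le|\xi|\le a'/h\}$ for some small fixed $a'$. By the remark after (A.2), for one of the two indices $j$,
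$$\int_\Omega\frac{|\vartheta|^2|\mathcal Fu_j|^2}{n+\langle\xi\rangle^{2s}}\,d\xi\ge a\Gamma_n^2 .$$
Let $\mathcal Fg_0$ be the positive multiple of $1_\Omega\bar\vartheta\,\mathcal Fu_j/(n+\langle\xi\rangle^{2s})$ for which $\|g_0\|_*=1$. Then $g_0$ is real, and $\langle u_j,\dot Ng_0\rangle$ is the square root of this integral. On $B$ we have $\dot N(\chi g_0)=\dot Ng_0$, and $\|\chi g_0\|_*\le C$. A constant multiple of $\chi g_0$ therefore satisfies (D.2).

Put $\ell_j(y)=\chi(y)y_j$. On $B$ the functions $L\ell_j$ and $N\ell_j$ vanish for all $c\in\mathcal C$, and $\nabla\ell_j$ is the $j$th unit vector. Hence (B.2) gives
$$|\dot G(\ell_j,g)|\ge a\Gamma_n-C\rho_n^0 .$$
By linearity, one of $r=r_0$ and $r=r_0+\varepsilon\ell_j$ satisfies $2|\dot G(r,g)|\ge\varepsilon(a\Gamma_n-C\rho_n^0)$ at $c^0$.

These two functions have the same $c^0$. By Lemmas 1(b) and 2, moving from $c^0$ to $c^*(r)$ changes $\dot G(r,g)$ by $O(n^{-1/7}\rho_n)$. By Lemma 1(a), (A.3) and (A.1), $|\dot G(g,g)|\le C\lambda^4/n\le C\rho_n^0$. Thus (D.1) yields
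$$|c^*(r+\varepsilon g)-c^*(r)|\ge a\varepsilon^2\Gamma_n-C\rho_n^0-Cn^{-1/7}\rho_n .$$
If $C_1$ is chosen large after $\varepsilon$, the right side is at least a constant multiple of $\rho_n$.

Finally, on each block the scaled Sobolev inequality gives
$$\sup g^2\le C\int(n^{1/2}g^2+n^{-1/2}|\nabla^2g|^2).$$
By (A2), $\sum g(x_i)^2\le C\|g\|_*^2\le C$. The single alternative $r+\varepsilon g$ therefore has $E_r\mathcal L^2\le\exp(C\varepsilon^2)\le8$. ∎

## APPENDIX E

We verify the statements of Section 4. Constants may depend on the design density and on the constants implicit in those statements.

(a) Here $\tau=O(h)$, and the bound is (A.2).

(b) Let $z_i$ be the centroid of $A_i$, and split $\delta$ on $A_i$ into $x_i-z_i$ and $z_i-y$. The first part contributes at most $Ch^{-2}n^{-2/3}\sup w\le Cn^{-1/2}$ to $\Gamma_n$. The second has integral zero on every cell, so its product with $\omega$ has Fourier transform at most $C\langle\xi\rangle/n$ in modulus. As $\int w^2\le C$, its frequencies $|\xi|\le1/h$ contribute at most $Ch^{-3}/n=Cn^{-1/2}$. The others contribute $O(h^{s-1})=O(\rho_n^0)$, as in (A.1).

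(c) Take $g=n^{-1/2}\chi\cos\lambda y_1$, so that $[\dot Ng]\le C\|g\|_*\le C$. On $B$,
$$\dot Ng=-k_2c_1^2\lambda^2n^{-1/2}\{\cos\lambda y_1+O(h\lambda)\},$$
where $h\lambda\to0$. Splitting $\delta$ as in (b),
$$\int\omega\delta_1\cos\lambda y_1=\tfrac14n^{-1/2}\int\omega\cos^2\lambda y_1+O(\lambda/n)=n^{-1/2}\{\tfrac18+o(1)\}.$$
Hence $|\langle u_1,\dot Ng\rangle|\asymp n^{-2/3+1/s}$. By (A.3) and (a), this is the order of $\Gamma_n$.

For $s=4$ we have $\Gamma_n/\rho_n^0\to\infty$, and a constant multiple of $g$ satisfies (D.2). Both $g$ and $\ell_1$ are bounded in $C^4$, and Step 3 uses no more smoothness of $r_0$ than $r_0\in H^4$. That step therefore gives the bound on $C^4$-neighbourhoods.

(d) The functions $r=\chi|y|^2$ and $r+\ell_1$ have the same second derivatives on $B$, and lie in $\mathcal R_s$ for large $R$. On $B$ we have $Nr=k_2|c|^2$. Also $\tau=O(h)$ and $\int u_1=h/4+O(h^4)$. By (B.2),
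$$2\dot G(r,\ell_1)+\dot G(\ell_1,\ell_1)=k_2|c|^2h+O(h^2),$$
and (D.1) applies.

For independent points, (A2) holds with probability tending to 1. To see this, apply Chernoff's bound to a grid of squares with side between $n^{-1/4}/3$ and $n^{-1/4}/2$.

(e) Consider a density bounded above and away from zero on a bounded connected planar Lipschitz domain. García Trillos and Slepčev (2015, Theorem 1.1 and Section 1.3) show that, with probability tending to 1, it can be transported to the empirical measure by a map moving almost every point by at most $Cn^{-1/2}(\log n)^{3/4}$. After a change on a null set, the preimages of the $x_i$ form a partition of the required kind. Every such partition satisfies (A1), and the upper bound is (A.2).

For the lower bound take the bumps $\psi_k(y)=\psi(\lambda y-k)$ of Step 2, with $\lambda$ in place of $\mu$. Let $q_k$ be the Laplacian of $\psi_k$ and put
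$$W_k=n^{-1}\sum_iq_k(x_i)-\int pq_k .$$
Then $EW_k^2\asymp\lambda^2/n$ and $EW_k^4\le C\lambda^4/n^2$, so $E|W_k|\ge a\lambda n^{-1/2}$ by Hölder's inequality. Changing one design point changes $\sum|W_k|$ by at most $C\lambda^2/n$. By the Efron–Stein inequality this sum has variance at most $C\lambda^4/n$. With probability tending to 1, therefore, $\sum|W_k|\ge a\lambda^3n^{-1/2}$.

Let $\theta_k$ be the sign of $W_k$, and let $a_k$ be the value of $p/\omega$ at a point of the support of $\psi_k$. Put $q=\sum\theta_kq_k$ and $\Phi=\sum\theta_ka_k\nabla q_k$. For any partition with equal masses,
$$\sum_k|W_k|=\int p\,(q\circ T-q)=\int\omega\,\delta\cdot\Phi+O(\Delta_n\lambda^2+\Delta_n^2\lambda^4).$$
Here we used Taylor's formula and the fact that $p=a_k\omega+O(1/\lambda)$ on the support of $\psi_k$. The remainder is $o(\lambda^3n^{-1/2})$. Since $\Phi$ is the Laplacian of $\sum\theta_ka_k\nabla\psi_k$, we have $[\Phi]\le C\lambda n^{1/2}$. Now (A.3) gives $\Gamma_n\ge ah^{-2}\lambda^2/n=an^{-2/3+1/s}$.

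(f) Let $F(y,t)$ be the probability of the disc with centre $y\in A$ and radius $t$. Then $F(y,t)\ge at^2$ for $t\le\sqrt2$. If $y$ and $z$ share a cell, one of them is at distance at least $|y-z|/2$ from every design point. Thus
$$E\sum_i|A_i|^2\le2\int_A\int_Ae^{-an|y-z|^2}dy\,dz\le C/n .$$
Let $\Delta'$ be the largest distance from a point of $A$ to its second nearest design point. A union bound over grid squares gives $P\{\Delta'>C(\log n/n)^{1/2}\}\le n^{-2}$. These two bounds verify (A1).

The vector $\delta(y)$ has density $np(y+z)\{1-F(y,|z|)\}^{n-1}$, with $p=0$ outside $A$. For $y\in B$ we have $|p(y+z)-p(y-z)|\le C|z|$ for all $z$. Symmetrizing in $z$ gives
$$|E\delta(y)|\le Cn\int|z|^2e^{-an|z|^2}dz\le C/n .$$
Deleting $x_i$ changes $\delta$ only on $A_i$, and by at most $2\Delta'$. Since $\sum|A_i|^2\le\max|A_i|\le\pi\Delta'^2$, the Efron–Stein inequality gives, for every $\xi$,
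$$\mathrm{var}\{\mathcal F(\omega\delta)(\xi)\}\le CE\Delta'^4\le C(\log n/n)^2 .$$
Use $\sup w\le1$ and Plancherel's identity for the mean, and $\int w^2\le C$ for the variance. This gives $E\Gamma_n^2\le Cn^{2/3}(\log n/n)^2$, as required. ∎
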